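# Almost Certain Predictions for Nearest Neighbor Classifiers: Can One Repair Speak for All Possible Worlds?

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction over an incomplete training set is *certain* if every possible world makes it, so any one repair reproduces all certain predictions. We ask whether some repair also reproduces all *almost certain* predictions, those made by at least a $1-\varepsilon$ fraction of the worlds. For $K$-nearest neighbor classifiers on $N$ rows in $\mathbb R^d$, with $K$ and the number of candidates per row fixed, we determine up to logarithmic factors the largest $\varepsilon$ for which such a repair always exists. It is a constant for $d=1$ and $N^{-\lceil d/2\rceil}$ for every $d\ge2$. At any larger power of $N$, deciding whether the repair exists is NP-complete. On a validation set drawn from the training distribution, the threshold rises to $1/\log N$, up to a factor $\log\log N$. The obstruction disappears if all candidates are stacked into one weighted dataset. For two labels and odd $K$, this dataset reproduces every prediction supported by more than $1-(1-e^{-1/2})^2\approx84.5\%$ of the worlds, in any dimension, and the constant is sharp.

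## 1 Introduction

A data cleaning pipeline usually ends by handing one table to a learner, even when many cells remain unknown. That table stands in for exponentially many alternatives. In this paper we study the question: *Can one repair make all the predictions on which nearly all repairs agree?*

***Certain Predictions.*** Karlaš et al. [1] introduced certain predictions and showed that, for $K$-nearest neighbor (KNN) classifiers, the worlds supporting a label can be counted in polynomial time. Their CPClean algorithm cleans rows until every validation prediction is certain and then returns an arbitrary possible world. At that point the choice is harmless. Their experiments also stop early, and then the choice matters. The counts single out predictions with overwhelming support, and one would like the returned world to respect them.

***A Lottery Paradox.*** Each ticket in a lottery almost certainly loses, yet in no outcome do they all lose [2]. We show that KNN predictions can form such a lottery and determine how large it can be. In dimension $d\ge2$, a table of $N$ rows can have $\Omega(N^{\lceil d/2\rceil})$ test points such that every world dissents at exactly one of them, each equally often. Each row needs at most one missing cell, with two candidate values. Conversely, once $\varepsilon$ is smaller than $N^{-\lceil d/2\rceil}$ by a polylogarithmic factor, a random world makes all almost certain predictions throughout $\mathbb R^d$.

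***Applications to Data Cleaning.*** We give two ways around this bound. If the validation set is drawn like the training set, a carefully chosen world tolerates an exponentially larger $\varepsilon$. If the output need not be a possible world, a weighted table of all candidates tolerates a constant $\varepsilon$.

**Summary of Contributions.**

- **(C1)** We determine the exponent $\lceil d/2\rceil$ and show that the problem becomes NP-complete at the same exponent (Theorems 1 and 2).
- **(C2)** We give an efficient repair algorithm for sampled validation sets, with a nearly matching impossibility result (Theorem 3).
- **(C3)** We prove a sharp, dimension-free guarantee for the stacked table. It can fail if one candidate per dirty row is omitted (Theorem 4).

**Moving Forward.** We leave a polylogarithmic gap in Theorem 1 and a $\log\log N$ gap in Theorem 3. Our study is theoretical, and we have not measured how often lotteries occur in real data.

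**Paper Organization.** Section 2 gives definitions and Section 3 the worst-case results. Section 4 treats data cleaning, Section 5 discusses related work, and Section 6 concludes. The remaining proofs are in the appendix.

## 2 Almost Certain Predictions

**Data Model.** As in [1], an *incomplete dataset* is $\mathcal D=\{(\mathcal C_i,y_i)\}_{i\in[N]}$. Row $i$ has a label $y_i$ and a nonempty set $\mathcal C_i\subset\mathbb R^d$ of at most $M$ *candidates*. It is *clean* if $|\mathcal C_i|=1$ and *dirty* otherwise. A *possible world* picks one candidate per row. Candidates of different rows are distinct objects, even at the same location.

The classifier takes a plurality vote among the $K\le N$ nearest picked candidates in Euclidean distance. Distance ties follow a fixed order on candidates, and vote ties a fixed order on labels. The *support* $p(t,l)$ is the fraction of worlds predicting $l$ at $t$. This is the normalized counting query Q2 of [1], and it is computable in polynomial time. A *random world* is uniform, so its rows are independent.

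**Definition 1 (Faithfulness).** Let $0\le\varepsilon<1/2$. A pair $(t,l)$ is *$\varepsilon$-certain* if $p(t,l)\ge1-\varepsilon$. A dataset is *$\varepsilon$-faithful on $T\subseteq\mathbb R^d$* if it predicts $l$ at $t$ for every $\varepsilon$-certain pair with $t\in T$.

**Definition 2 (Threshold).** For fixed $d,K,M$, let $\varepsilon^*(N)$ be the supremum of those $\varepsilon$ for which every incomplete dataset with at most $N$ rows has a world that is $\varepsilon$-faithful on $\mathbb R^d$.

***Connections to Data Cleaning.*** A dataset is *valid* if each $\mathcal C_i$ contains the true value of row $i$. Cleaning replaces $\mathcal C_i$ by that value and preserves validity. Our guarantees therefore apply at every stage of any cleaning strategy.

| Output | Test points | Dimension | Tolerable $\varepsilon$ | Section |
|---|---|---|---|---|
| One world | all | $d=1$ | $\Theta(1)$ | 3 |
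| One world | all | $d\ge2$ | $N^{-\lceil d/2\rceil+o(1)}$ | 3 |
| One world | $N$ sampled | $d\ge2$ | $(\log N)^{-1+o(1)}$ | 4.1 |
| Stack (two labels, odd $K$) | all | any | $0.1548\ldots$ | 4.2 |

*Table 1: Summary of results. In the first three rows, $d$, $K$ and $M\ge2$ are constants.*

## 3 Faithful Worlds for KNN

**Theorem 1.** *Fix $K\ge1$ and $M\ge2$. For each $d\ge2$ there are constants $c,C>0$ such that, for all large $N$,*
$$\frac{c}{N^{\lceil d/2\rceil}(\log N)^{3d}}\le\varepsilon^*(N)\le\frac{C}{N^{\lceil d/2\rceil}}.$$
*The left bound holds for any number of labels, and a random world attains it with probability at least $3/4$. The right bound needs only two labels and one two-valued missing cell per dirty row. For $d=1$, $\varepsilon^*(N)\ge(MK)^{-O(1)}$ for all $N$.*

**Theorem 2.** *Fix $d\ge2$, $K\ge1$ and $0<\eta<\lceil d/2\rceil$. Given $\mathcal D$ and a finite set $T$, it is NP-complete to decide whether some world is $N^{-\lceil d/2\rceil+\eta}$-faithful on $T$. This holds even for two labels and $M=2$.*

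***Structure of This Section.*** We first construct the lottery, starting with a small case. We then develop two building blocks for finding faithful worlds and prove Theorem 1. Theorem 2 is proved in Appendix A.

### 3.1 The Lottery

**Example 1.** Take three positive rows whose candidates represent the sets
$$\{1,2\}\text{ or }\{3,4\},\qquad\{1\}\text{ or }\{2\},\qquad\{3\}\text{ or }\{4\}.$$
Suppose test point $a\in[4]$ is predicted positive exactly when a picked set contains $a$. Each test point is then positive in six of the eight worlds. Yet in each world, following the unpicked sets leads to a negative prediction.

We now realize $\lceil d/2\rceil$ independent trees of this kind at once, along lines tangent to the unit sphere.

**Setup.** Let $d\ge2$, $1\le q\le\lceil d/2\rceil$, $b\ge2$, $n\ge1$ and $L=b^n$. Write $\mathbb R^d=\mathbb R^q\times\mathbb R^{d-q}$, and let $e_1,\dots,e_q$ be the standard basis of the first factor. If $q\ge2$, let $v_1,\dots,v_{q-1}$ be distinct standard basis vectors of the second factor and put $v_q=-v_1$. If $q=1$, let $v_1$ be any standard basis vector of the second factor.

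For $a\in[L]^q$, set
$$\lambda_a=\frac{a_1^2+a_q^2}{2},\qquad z_a=\frac12\sum_{j<q}(\lambda_a-a_j^2)v_j .$$
Then $2z_a\cdot v_j=\lambda_a-a_j^2$ for every $j\le q$, including $j=q$. With $\delta=1/(100qL^2)$, define
$$t_a=(\delta a,\ \delta^2z_a),\qquad P_j(s,h)=\big(\delta se_j,\ (1-\delta^2h/2)v_j\big)$$
for $1\le s\le L$ and $0\le h\le L^2/4$. We call the points $t_a$ *tickets*. Each ticket is within $0.02$ of the origin, and each $P_j(s,h)$ is within $0.02$ of $(0,v_j)$. Expanding the square gives
$$\|t_a-P_j(s,h)\|^2=1+\delta^2(\|a\|^2-\lambda_a)+\delta^2\big[(a_j-s)^2-h+\xi\big],\tag{1}$$
where $\xi=\delta^2\|z_a+hv_j/2\|^2$. Since $\|z_a+hv_j/2\|\le qL^2/2$, we have $0\le\xi\le0.01$. Thus $t_a$ ranks these points by the bracket in (1), which we call their *score*.

The lottery has three kinds of rows.

1. **Anchors.** There are $K-1$ clean rows at the origin. Each label $\pm$ gets $\lfloor(K-1)/2\rfloor$ of them. If $K$ is even, the last one gets the label that loses ties.
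2. **Negative rows.** For each $s\in[L]$ there is a clean row $P_1(s,0)$ with label $-$.
3. **Trees.** Split $[L]$ recursively into $b$ equal intervals. For each $j\in[q]$ and each internal node there is a row with label $+$. Its candidates are $P_j(\operatorname{mid}I,|I|^2/4)$, where $I$ ranges over the children of the node.

Siblings have equal length, so the candidates of a row differ in only one coordinate.

**Lemma 1.** *Every ticket has $p(t_a,-)=(1-1/b)^{nq}$. Moreover, if one candidate is deleted from each dirty row, then at some ticket the nearest remaining candidate other than the anchors is negative. In particular, any $b-1$ worlds all predict $-$ at a common ticket.*

*Proof.* The anchors are the $K-1$ nearest neighbors of every ticket, and their labels leave the decision to the next neighbor. By (1), the nearest negative row has score in $[0,0.01]$.

Consider the candidate for interval $I$ in tree $j$. If $a_j\in I$, then $|a_j-\operatorname{mid}I|\le(|I|-1)/2$ and its score is at most $-1/4+0.01$. Otherwise $|a_j-\operatorname{mid}I|\ge(|I|+1)/2$ and its score is at least $3/4$. Hence a world predicts $-$ at $t_a$ exactly when, for every $j$, no interval picked in tree $j$ contains $a_j$. This forbids one candidate in each of $nq$ distinct rows, which gives the probability.

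For the second claim, descend each tree $j$ through deleted candidates to a leaf $a_j$. All candidates with negative score at $t_a$ have then been deleted. Finally, $b-1$ worlds leave some candidate unused in each dirty row. ∎

### 3.2 Two Building Blocks

Fix an integer $J\ge2MK$ and put $\beta=e^{-J/(8M)}$. The *prefix* $\sigma(t)$ is the ordered list of the $J$ candidates nearest to $t$, or of all candidates if there are fewer. Let $E(\sigma,l)$ be the event that a random world picks fewer than $K$ candidates of $\sigma$, or that the first $K$ it picks there elect a label other than $l$. This event depends on at most $J$ rows. Any world outside $E(\sigma(t),l)$ predicts $l$ at $t$.

**Building Block 1: One Event per Prefix.**

**Lemma 2.** *If $(t,l)$ is $\varepsilon$-certain, then $\Pr[E(\sigma(t),l)]\le\varepsilon+\beta$. If $\varepsilon+\beta<1/2$, then $\varepsilon$-certain pairs with the same prefix have the same label.*

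*Proof.* If the prefix contains all candidates, at least $K$ are picked. Otherwise the number picked is a sum of independent Bernoulli variables, one per row, with mean at least $J/M\ge2K$. By the Chernoff bound, it is below $K$ with probability at most $\beta$. When it is at least $K$, the event implies a prediction other than $l$. For the second claim, two events of probability below $1/2$ are both avoided by some world, and the prefix elects only one label there. ∎

We use the local lemma in the following form [5]. Suppose finitely many events are determined by independent variables. Suppose each has probability at most $p$ and shares variables with at most $D\ge2$ events, itself included. If $epD\le1$, then repeatedly resampling the variables of an occurring event reaches an assignment that avoids them all. The expected number of steps is at most the number of events.

**Corollary 1.** *Suppose each candidate lies in at most $\Delta\ge1$ distinct prefixes of points of $T$, and $\varepsilon,\beta\le1/(6JM\Delta)$. Then some world is $\varepsilon$-faithful on $T$.*

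*Proof.* Lemma 2 gives at most one event per prefix, and each row affects at most $M\Delta$ events. Take $D=JM\Delta$ and $p=1/(3D)$. ∎

**Building Block 2: Few Prefixes.** Clarkson and Shor [4] proved that, for $S$ points in general position in $\mathbb R^u$, hyperplanes cut off $O_u(S^{\lfloor u/2\rfloor}J^{\lceil u/2\rceil})$ subsets of size at most $J$.

**Lemma 3.** *A given set of candidates occurs as a prefix in $O_d(J^{2d})$ orders. There are at most $c_d(NM)^{\lceil d/2\rceil}J^{3d}$ prefixes, for a constant $c_d\ge1$.*

*Proof.* The order of a given set is determined by the face containing $t$ in an arrangement of at most $J^2$ bisectors. There are $O_d(J^{2d})$ faces.

Choose one test point for each prefix. Lift the candidate $x$ of tie-breaking rank $i$ to $(x,\|x\|^2+i\tau)\in\mathbb R^{d+1}$. For small $\tau>0$ and each chosen $t$, the functional $(x,w)\mapsto w-2t\cdot x$ orders the lifts strictly, in neighbor order. This survives a small perturbation into general position. So the set underlying each prefix is cut off by a hyperplane. Apply [4] with $u=d+1$, and note that $\lceil(d+1)/2\rceil\le d$. ∎

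### 3.3 Proof of Theorem 1

*Right bound.* Take $b=2$ and $q=\lceil d/2\rceil$. The lottery has fewer than $(q+1)L+K$ rows, so we may take a power of two $L>(N-K)/(2q+2)$. By Lemma 1, every pair $(t_a,+)$ is $L^{-q}$-certain, and every world contradicts one of them. Hence $\varepsilon^*(N)\le L^{-q}=O(N^{-q})$.

*Left bound.* Let $R$ be the bound on the number of prefixes in Lemma 3. Take $J=\lceil C_1M(K+\ln(NM))\rceil$. For a large enough $C_1=C_1(d)$ we have $R\beta\le1/8$. If $\varepsilon\le1/(8R)$, then Lemma 2 and a union bound show that a random world is $\varepsilon$-faithful on $\mathbb R^d$ with probability at least $3/4$.

*The line.* A prefix containing a candidate $x$ occupies a run of at most $J$ consecutive candidate locations, including that of $x$. It contains every candidate at the interior locations, and an initial segment in tie order at each end. So there are at most $J^4$ such sets, and Lemma 3 gives $\Delta=O(J^6)$. Take $J=\lceil C_2M(K+\ln M)\rceil$ for a large absolute constant $C_2$. Then $\beta\le1/(6JM\Delta)$, and Corollary 1 applies with $\varepsilon=(MK)^{-O(1)}$. ∎

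## 4 Application: Stopping Data Cleaning Early

### 4.1 Returning One World

In [1], the validation set $D_{val}$ is drawn from the same distribution as the true training rows. A union bound over it handles only $\varepsilon<1/|D_{val}|$. The following procedure does much better.

> **Algorithm 1.** *Input:* $\mathcal D$, $D_{val}$, $\varepsilon$.
> 1. Use Q2 to list the $\varepsilon$-certain pairs $(t,l)$ with $t\in D_{val}$.
> 2. Set $J=\lceil16M(K+\ln\ln N)\rceil$ and draw a random world.
> 3. While $E(\sigma(t),l)$ occurs for a listed pair, redraw the rows that appear in $\sigma(t)$.
> 4. Return the world.

**Theorem 3.** *Fix $d,K$ and $M\ge2$. There is $c>0$ such that the following holds for large $N$.*

*(a) Draw $N$ true rows and at most $N$ validation points independently from any one distribution. With probability at least $1-1/N$, for every valid choice of candidate sets, Algorithm 1 with $\varepsilon=c/(\log N\log\log N)$ returns a world that is $\varepsilon$-faithful on $D_{val}$, in expected polynomial time.*

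*(b) Let $d\ge2$. There is a distribution on rows with valid candidate sets, depending on $N$, such that with $N$ rows and $N$ validation points, with probability $1-o(1)$ no world is $(32/\log_2N)$-faithful on $D_{val}$.*

In (a), an adversary may choose the candidates after seeing both samples. The proof is in Appendix B.

### 4.2 Returning the Stack

**Definition 3 (Stack).** The *stack* of $\mathcal D$ contains every candidate of row $i$, with label $y_i$ and weight $1/|\mathcal C_i|$. To classify $t$, collect candidates in neighbor order until their total weight is $K$, taking the last one fractionally. Return the label with the most weight.

If every dirty row has $M$ candidates, this is ordinary $MK$-NN on the union of $M$ worlds. Put $\theta=1-e^{-1/2}$, so that $\theta^2=0.1548\ldots$

**Theorem 4.** *Let $K$ be odd.*

*(a) For any similarity function, if $l$ holds an absolute majority of the $K$ neighbors of $t$ in more than a $1-\theta^2$ fraction of the worlds, then the stack predicts $l$ at $t$. Hence, for two labels or for $K=1$, the stack is $\varepsilon$-faithful everywhere for every $\varepsilon<\theta^2$.*

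*(b) No constant larger than $\theta^2$ works for all $K$ and $M$, even for two labels.*

*(c) For all $d,M\ge2$ and $0<\varepsilon<1/2$, there is a two-label dataset on which no stack omitting a candidate from each dirty row is $\varepsilon$-faithful, however each row's unit weight is redistributed. In particular, no stack of $M-1$ worlds is.*

The proof uses the following inequality, which we prove in Appendix C.

**Lemma 4.** *If $X$ is a finite sum of independent Bernoulli variables, $r$ is an integer and $\mathbb EX\ge r-\frac12$, then $\Pr[X\ge r]\ge\theta$.*

*Proof of Theorem 4.* (a) Let $K=2r-1$, and suppose $l$ collects weight at most $K/2$. Let $B$ consist of the collected candidates, where an independent coin keeps the last one with probability equal to its collected fraction. In a random world, let $Y$ count the picked candidates in $B$ with label $l$, and let $X$ count those with other labels.

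The coin affects only one row. So $X$ and $Y$ are independent sums of independent Bernoulli variables, with $\mathbb EX\ge r-\frac12\ge\mathbb EY$. Apply Lemma 4 to $X$ and to the complements of the summands of $Y$. This gives
$$\Pr[X\ge r\text{ and }Y\le r-1]\ge\theta^2.$$
The picked candidates in $B$ form an initial segment of the world's neighbor order. On the displayed event, if this segment contains the top $K$, then $l$ has at most $r-1$ votes. Otherwise it lies within the top $K$, and the other labels have at least $r$ votes. So $l$ lacks a majority with probability at least $\theta^2$, a contradiction.

(b) Let $M=K=2r-1\ge3$, and give every dirty row $K$ candidates. Place the following groups at increasing distance from $t$:

1. $K-1$ candidates of each of $r$ dirty negative rows;
2. $r-1$ clean positive rows;
3. one candidate of each of $r$ dirty positive rows;
4. $K$ clean negative rows, followed by all remaining candidates.

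The first three groups weigh exactly $K$, of which $r-1+r/K>K/2$ is positive. So the stack predicts $+$. A world predicts $+$ exactly when it picks fewer than $r$ candidates in group 1 and at least one in group 3. This has probability $(1-(1-1/K)^r)^2$, which tends to $\theta^2$.

(c) Use Lemma 1 with $b=M$ and $n$ large. At the ticket it provides, the reduced stack collects only the anchors and one negative row. It predicts $-$, although $p(t_a,+)\ge1-\varepsilon$. ∎

With three labels, "absolute majority" cannot be weakened to "plurality" (Example C.1).

## 5 Related Work

**Certain Predictions.** Fan and Koutris [6] extend the checking and counting results of [1] to functional dependencies. Zhen et al. [7] study models whose training loss is nearly optimal in every repair. Angiulli and Fassetti [8] classify a point by its most probable nearest neighbor class. These works do not ask whether highly supported predictions hold together in one world, and we know of no earlier result on that question.

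**Representative Worlds.** Li and Deshpande [9] seek answers that minimize expected distance to the answer in a random world. Parchas et al. [10] seek one instance of an uncertain graph that preserves expected degrees. Stacking imputations is an established statistical practice [11]. Our contribution there is the guarantee in Theorem 4.

**Nearest Neighbors under Uncertainty.** The closest technical work is by Agarwal et al. [12]. In the plane, they represent all nearest neighbor probabilities by a structure of size $O((NM)^4)$. They also estimate these probabilities from logarithmically many random worlds, or from a truncated list of nearby candidates, as our prefixes do. A union bound over the full bisector arrangement gives only $\varepsilon^*(N)=\Omega(N^{-2d})$. Theorem 1 replaces $2d$ by the optimal exponent.

**Combinatorial Tools.** The unsatisfiable tree formula behind Example 1 is folklore. Pach, Tardos and Tóth [13] realize tree hypergraphs geometrically to obtain indecomposable coverings. Our tangent lines generalize the familiar skew-line example of a quadratic Voronoi diagram in $\mathbb R^3$. Appendix B uses Stone's cone argument [14].

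## 6 Conclusion

Certain predictions always hold together in one repair, but almost certain predictions need not. For KNN in dimension $d\ge2$, the transition occurs at $\varepsilon=N^{-\lceil d/2\rceil+o(1)}$, and near $1/\log N$ on sampled validation sets. For binary classification with odd $K$, keeping all candidates with weights preserves every prediction that has at least $85\%$ support.

## Appendix A. Hardness of Finding a Faithful World

*Proof of Theorem 2.* A proposed world can be checked using Q2, so the problem is in NP. Satisfiability is NP-hard when each variable occurs at most three times [3]. After eliminating pure literals, each literal occurs once or twice.

A *gadget* is a lottery with $b=2$ and $q=\lceil d/2\rceil$, translated along the first coordinate axis. Its *center* is the image of the origin. Create one gadget per clause and one per literal occurrence, $g$ in all. Two occurrences of the same literal are *twins*, and their centers are $3/2$ apart. All other pairs of centers are at least $10$ apart. Let $T$ consist of all tickets.

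Add the following positive rows, with candidates on the first axis.

- **One row per variable.** It has a candidate for each of its two literals, at distance $3/4$ from the center of every occurrence gadget of that literal.
- **One row per occurrence.** One candidate is at distance $1/2$ from the center of its own gadget, on the side away from any twin. The other is at distance $1/2$ from the center of its clause's gadget.

Call an added candidate *attached* to a gadget if it is within $3/4$ of the center. Seen from a ticket, the anchors of its gadget are within $0.02$. Attached candidates are at distance in $[0.48,0.77]$, and the gadget's other candidates are at distance in $[0.96,1.04]$. Everything else is farther than $1.4$. For a twin's non-anchor rows, this holds because the translation is orthogonal to every $(0,v_j)$.

Say a world *serves* a gadget if it picks an attached candidate. A served gadget predicts $+$ at all its tickets. An unserved gadget behaves as an isolated lottery, so it predicts $-$ at one of them. Every ticket therefore has positive support at least $1-L^{-q}$. For $L^{-q}\le\varepsilon<1/2$, a world is thus $\varepsilon$-faithful on $T$ exactly when it serves all gadgets.

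Given a satisfying assignment, let each variable row pick its true literal. Send the occurrence rows of true literals to their clauses, and keep the others at their own gadgets. This serves every gadget. Conversely, suppose all gadgets are served, and read an assignment from the variable rows. An occurrence row of a false literal must serve its own gadget. So every clause is served by an occurrence of a true literal.

Finally, $N\le CgL$ for a constant $C$. Let $L$ be the least power of two with $L\ge(Cg)^{q/\eta}$. Then $N^{q-\eta}\le L^{(1+\eta/q)(q-\eta)}\le L^q$, as required. The instance has rational coordinates and polynomial size. ∎

## Appendix B. Sampled Validation Sets

### B.1 Proof of Theorem 3(a)

Cover $\mathbb R^d$ by $O_d(1)$ polyhedral cones, in each of which any two nonzero vectors make an angle below $60^\circ$. A *sector* is a set $\{y\in x+\Gamma:0<\|y-x\|\le\rho\}$, where $\Gamma$ is one of these cones. Sectors are Boolean combinations of $O_d(1)$ halfspaces and balls. By Sauer's lemma, they cut $N^{O_d(1)}$ subsets from the pooled sample.

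Generate the pooled sample first, and then choose its $N$ training indices uniformly. These form at least half of the pool. By Hoeffding's bound for sampling without replacement [15], a fixed set of $s$ indices contains at most $s/4$ training indices with probability at most $e^{-s/8}$. So for some $C=C(d)$, with probability at least $1-1/N$, every sector with $s\ge C\ln N$ sample points contains more than $s/4$ true training rows. Assume this holds. It is a property of the samples alone.

Fix valid candidate sets, a candidate $x$ and a cone $\Gamma$. Among the validation points $t\ne x$ in $x+\Gamma$ whose prefix contains $x$, take a farthest one, and let $\rho=\|t-x\|$. Every $y$ in the corresponding sector satisfies
$$\|y-t\|^2<\|y-x\|^2+\rho^2-\rho\|y-x\|\le\rho^2.$$
By validity, the true rows in the sector are candidates, and they precede $x$ in $\sigma(t)$. So there are fewer than $J$ of them, and the sector contains at most $\max(4J,C\ln N)$ sample points.

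Validation points located at $x$ contribute one more prefix. Summing over the cones, we may take $\Delta=\Theta(\log N)$. Since $\beta\le(\ln N)^{-2}$, Corollary 1 applies for large $N$ and all $\varepsilon\le1/(6JM\Delta)=\Theta(1/(\log N\log\log N))$. Algorithm 1 is the resampling procedure for the events in that corollary. ∎

### B.2 Proof of Theorem 3(b)

Take the lottery with $q=1$ and $b=2$, where $L$ is the power of two in $(\frac1{32}\log_2N,\frac1{16}\log_2N]$. It has $R=2L+K-2$ rows and $L$ tickets. Place $g=\lceil N/(R+L)\rceil$ copies at least $10$ apart, and call each of their rows and tickets a *slot*.

To draw an example, choose a uniform slot. A row slot yields that row, with its true value uniform among its candidates. A ticket slot yields a clean positive row at the ticket.

Call a copy *perfect* if the training sample hits each of its row slots exactly once and none of its ticket slots, while the validation sample hits all its ticket slots. Rows of other copies do not affect its tickets. So by Lemma 1, one perfect copy rules out a $(1/L)$-faithful world.

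First let the two sample sizes be independent Poisson variables with mean $N$. The slot counts are then independent Poisson variables with mean in $[1/2,1]$. Each of the $R+2L$ requirements holds with probability at least $1/4$. Copies are therefore perfect independently, each with probability at least $4^{-4L-K}\ge4^{-K}N^{-1/2}$.

Both sample sizes equal $N$ with probability $\Omega(1/N)$. Conditioned on this, no copy is perfect with probability at most $O(N)\exp(-g4^{-K}N^{-1/2})=o(1)$. ∎

## Appendix C. The Stack

*Proof of Lemma 4.* We may assume $r\ge1$. By lowering success probabilities, we may also assume $\mathbb EX=r-\frac12$. Hoeffding [16, Corollary 2.1] showed that, for a fixed number of trials and a fixed mean, the minimum of $\mathbb Ef(X)$ is attained when the success probabilities take at most one value outside $\{0,1\}$. So it suffices to bound $\Pr[\mathrm{Bin}(n,p)\ge j]$ when $\mu:=np=j-\frac12$ and $1\le j\le n$. Put $\nu=n-\mu$.

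If $\mu=\frac12$, the probability is $1-(1-\frac1{2n})^n\ge\theta$. If $\nu=\frac12$, it is $(1-\frac1{2n})^n\ge\frac12>\theta$. Otherwise $\mu,\nu\ge\frac32$, so $v:=\mu\nu/n\ge\frac34$. In this case we compare with the Rayleigh distribution.

The binomial tail is the mass of $[0,p]$ under the density proportional to $u^{j-1}(1-u)^{n-j}$. Substituting $u=\sin^2\varphi$ gives the density proportional to $\sin^{2\mu}\varphi\cos^{2\nu}\varphi$ on $(0,\pi/2)$. The point $u=p$ becomes its mode $\varphi_0$. Put $x=2\sqrt n(\varphi-\varphi_0)$, and write the density as a multiple of $e^{-V(x)}$ with $V(0)=0$. With $\rho=\tan\varphi/\tan\varphi_0$, differentiation gives
$$V'=\sqrt v\,(\rho-\rho^{-1}),\qquad V''=\tfrac12\big(1+p\rho^2+(1-p)\rho^{-2}\big).$$

The Rayleigh density $\rho_0e^{-\rho_0^2/2}$ on $(0,\infty)$ has mass $\theta$ to the left of its mode $\rho_0=1$. Put $x=\sqrt2(\rho_0-1)$, and write it as a multiple of $e^{-W(x)}$ with $W(0)=0$. Then
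$$W'=\sqrt{1/2}\,(\rho_0-\rho_0^{-1}),\qquad W''=\tfrac12(1+\rho_0^{-2}).$$

Both $V'$ and $W'$ are increasing bijections onto $\mathbb R$ that vanish at $0$. Compare them at points where they take a common value $\omega$. Since $v\ge\frac12$, the number $\rho$ lies between $1$ and $\rho_0$. For $\omega>0$ this gives
$$p\rho^2+(1-p)\rho^{-2}\ge\rho^{-2}\ge\rho_0^{-2},$$
so $V''\ge W''$. For $\omega<0$ both inequalities reverse.

Integrating the derivatives $1/V''$ and $1/W''$ of the inverse functions from $0$ yields $(V')^{-1}(\omega)\le(W')^{-1}(\omega)$ for all $\omega$. Set $V$ and $W$ to $+\infty$ outside their domains. It follows that $V\ge W$ for $x>0$ and $V\le W$ for $x<0$. So $e^{-V}$ has at least as much mass as $e^{-W}$ on the left of $0$, and at most as much on the right. Its share on the left is therefore at least $\theta$. ∎

**Example C.1 (Three labels).** Let $n$ be even and $K=9n+1$. Order $K$ clean rows with labels $A$ and $B$ by distance from $t$. Arrange that $A$ leads among the first $i$ rows for every $i$, except for ties at $i=8n$ and $i=8n+2$ and a lead for $B$ at $i=8n+1$. Add $2n$ rows with a third label, each with one candidate nearer than all clean rows and one farther.

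The stack collects weight $n$ from these rows, then $8n+1$ clean rows, and predicts $B$. A world that picks $s$ near candidates predicts $A$ unless $|s-n|\le1$. Hence $p(t,A)=1-O(n^{-1/2})$.
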